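# The Price of Graph Uncertainty: Interventional Fairness for All Adjustment Cluster Sets at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal graph over clusters of variables may leave $k$ edges at the sensitive cluster unoriented. Interventional fairness must then be enforced for up to $2^k$ adjustment sets. We ask how much of the information in the features this requirement destroys. For conditional Gaussian features, we prove that the worst-case loss of the best $\varepsilon$-fair representation is $\Theta(k^t)$, whatever the cluster sizes. The exponent is the least integer $t\ge 0$ with
$$\frac{\Delta}{2}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{t}\le\varepsilon ,$$
where $\Delta$ is the separation of the sensitive groups and $\kappa$ measures collinearity between clusters. The lower bound covers all nonlinear and randomized representations. The upper bound is attained in polynomial time by one projection, without enumerating adjustment sets or fitting propensity models. For exact fairness, we give a closed formula for the number of directions that linear predictors must give up.

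## 1 Introduction

Decisions about loans and jobs increasingly rely on learned predictions, which should not discriminate by gender or race. *Interventional fairness* (Salimi et al., 2019) expresses this requirement causally: intervening on the sensitive features must not change the distribution of the prediction.

Checking the requirement needs a causal graph, which is rarely known. Zuo et al. (2024) and Li et al. (2024) therefore work with a Markov equivalence class (MEC). Chikahara (2026) needs only an MEC of graphs over *clusters* of variables. His method lists candidate adjustment cluster sets, fits a propensity model to each, and penalizes the largest unfairness on the list.

Every listed set adds a constraint, and $k$ unoriented edges can produce $2^k$ sets. Together these constraints might leave nothing of the $k$ clusters involved. Alternatively, they might be almost redundant. This raises our research question: *How much of the feature information must be sacrificed to be fair for all adjustment cluster sets simultaneously?*

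Our **key contributions** are as follows:

- We find the generic number of directions that exact fairness removes from linear predictors, for all cluster sizes (Theorem 3.3). For large clusters it is exponential in $k$.
- We give an algorithm that attains $\varepsilon$-fairness for all $2^k$ sets by erasing $O(k^t)$ directions, however many variables the clusters contain (Theorem 3.5).
- We prove that the exponent $t$ is optimal at every tolerance, among all representations (Theorem 3.7).

## 2 Preliminaries

### 2.1 Problem Setup

The sensitive cluster $A$ takes $r+1$ values, each with positive probability. The other features $X\in\mathbb R^n$ have finite second moments and are partitioned into clusters. As in the main experiments of Chikahara (2026), there are no admissible features. Put
$$\mu_a=\mathbb E[X\mid A=a],\qquad \Sigma=\mathbb E[\operatorname{Cov}(X\mid A)]\succ0,\qquad Y=\Sigma^{-1/2}(X-\mathbb EX).$$
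Let $m_a=\mathbb E[Y\mid A=a]$, and let $\mathcal M$ be the span of the differences $m_a-m_{a'}$, so that $\dim\mathcal M\le r$. The *separation* is $\Delta=\max_{a,a'}\|m_a-m_{a'}\|$.

A *representation* is any measurable $T=\tau(A,X,\xi)\in\mathbb R^n$, where $\xi$ is independent noise. We regard it as a multi-output prediction of the whitened features $Y$, with loss
$$L(T)=\mathbb E\|T-Y\|^2 .$$
This is the total squared error over an orthonormal basis of linear tasks. Discarding one direction costs about $1$, and a constant representation costs at least $n$.

### 2.2 Adjustment Cluster Sets

We assume that the variable-level graph is a directed acyclic graph (DAG) without hidden confounders. We also assume that the partition is *admissible*, meaning that the induced cluster graph is acyclic. A cluster MEC consists of the cluster DAGs with the same conditional independences among clusters (Anand et al., 2025).

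For a union of clusters $Z$, adjustment gives the distribution
$$Q_a^Z(dx)=\int P(dx\mid A=a,X_Z=z)\,P(dz),$$
where propensity scores are assumed positive. This is the law of $X$ under $do(A=a)$ when $Z$ is the true parent set of $A$, or the set of all its non-descendant clusters (Anand et al., 2023).

Let $Z_0$ consist of the clusters that are parents of $A$ throughout the MEC. Let $C_1,\dots,C_k$ be the *siblings*, which are parents in some members but not all. Every possible parent set has the form
$$Z(S)=Z_0\cup\bigcup_{j\in S}C_j,\qquad S\subseteq[k].$$
Our algorithm protects all these sets. It applies equally to any other list of cluster sets with common part $Z_0$. If no graph has been learned, one can take $Z_0=\emptyset$ and treat every cluster of $X$ as a sibling.

### 2.3 Measuring Unfairness

Let $T_a^Z$ be the law of $\tau(a,X,\xi)$ with $X\sim Q_a^Z$. We call $T$ *$\varepsilon$-fair for $Z$* if $\mathcal W(T_a^Z,T_{a'}^Z)\le\varepsilon$ for all $a,a'$, where $\mathcal W$ is the 1-Wasserstein distance.

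This is the Gaussian-kernel maximum mean discrepancy (MMD) criterion of Chikahara (2026), imposed on all downstream predictors. Indeed, for laws with finite means,
$$\mathcal W(\nu,\nu')=\sup_{h,\gamma}\ \gamma\,\mathrm{MMD}_\gamma(h_\#\nu,h_\#\nu'),\tag{1}$$
where $h$ ranges over real 1-Lipschitz functions and $\gamma>0$ over bandwidths (Appendix A.1).

## 3 Proposed Method

### 3.1 Challenges in Exact Fairness

Our guarantee for a set $Z$ uses one distributional assumption.

**Assumption 3.1 (Linear adjustment).** $X=BX_Z+c_A+N$ for a matrix $B$, vectors $c_a$, and noise $N$ independent of $(A,X_Z)$.

This holds for every $Z$ in the *conditional Gaussian model* $X\mid A=a\sim\mathcal N(\mu_a,\Sigma)$. It also holds for the set of non-descendant clusters whenever the remaining variables of $X$ follow linear equations with additive noise and additive effects of $A$. In that case the noise laws and the mechanisms of $A$ and $Z$ are unrestricted.

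Let $P_Z$ be the orthogonal projection onto the span of the columns of $\Sigma^{1/2}$ indexed by $Z$.

**Lemma 3.2.** *Under Assumption 3.1, the law of $Y$ under $Q_a^Z$ is its law under $Q_{a'}^Z$ translated by $(I-P_Z)(m_a-m_{a'})$.*

Derivations and proofs appear in Appendices A and B.

Consider a conditional Gaussian model with $Z_0=\emptyset$ and $X=(C_1,\dots,C_k)$. Apply Lemma 3.2 first to $Z=\emptyset$ and then to the other sets. A linear score $w^\top Y+c(A)$ is exactly fair for all of them if and only if it equals $w^\top(Y-m_A)$ plus a constant, with $w$ orthogonal to
$$K^*=\sum_{S\subseteq[k]}P_{Z(S)}\mathcal M .$$

**Theorem 3.3.** *In this setting, let $s_j=|C_j|$ and $s(U)=\sum_{j\in U}s_j$. Then*
$$\dim K^*\le\min_{U\subseteq[k]}\bigl(r+s(U)\bigr)2^{k-|U|}-r,$$
*with equality for Lebesgue-almost every $(\mu,\Sigma)$.*

For equal cluster sizes, the minimized expression is log-concave in $|U|$, so the generic dimension is $\min\{n,\ r(2^k-1)\}$. Thus about $\log_2 n$ siblings suffice to make every exactly fair linear score constant. We next show that a positive tolerance changes the picture.

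### 3.2 Erasure without Enumeration

#### 3.2.1 Assumption and Strategy

Write $C=\bigcup_jC_j$ and $\Gamma=\Sigma_{CC}-\Sigma_{CZ_0}\Sigma_{Z_0Z_0}^{-1}\Sigma_{Z_0C}$.

**Assumption 3.4 (Cross-cluster conditioning).** For some $\kappa>1$ and some $\Lambda\succ0$ that is block diagonal over $C_1,\dots,C_k$, we have $\Lambda\preceq\Gamma\preceq\kappa\Lambda$.

This always holds for some $\kappa$. It is invariant under invertible linear maps inside clusters, so collinearity within a cluster is unrestricted. Put
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

We seek a small subspace $K$ that nearly contains every $P_{Z(S)}(m_a-m_{a'})$. We first embed the sibling covariance in a matrix with only two eigenvalues. We then alternate between splitting a subspace into its cluster components and closing it under that matrix.

> **Algorithm 1: Cluster Erasure at depth $t\ge0$**
>
> 1. Set $J=(I-P_{Z_0})(\Sigma^{1/2})_{\cdot C}\,\Lambda^{-1/2}$ and $G=J^\top J$, so that $I\preceq G\preceq\kappa I$.
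> 2. Set $R=[(G-I)(\kappa I-G)]^{1/2}$. On $\mathbb R^C\oplus\mathbb R^C$, define
> $$H=\begin{pmatrix}G&R\\R&(1+\kappa)I-G\end{pmatrix},\qquad \tilde J(x,x')=J(x+G^{-1}Rx').$$
> 3. Let $D_j$ project onto $C_j$ in the first copy, and let $D_0$ project onto the second copy.
> 4. Set $\mathcal C=\{(G^{-1}J^\top m,0):m\in\mathcal M\}$ and $V_0=\mathcal C+H\mathcal C$.
> 5. For $i=1,\dots,t$, set $W_i=\sum_{j=0}^kD_jV_{i-1}$ and $V_i=W_i+HW_i$.
> 6. Set $K=P_{Z_0}\mathcal M+\tilde JV_t$. Return $T=(I-\Pi_K)(Y-m_A)$, where $\Pi_K$ is the orthogonal projection onto $K$.

The algorithm uses $O((t+1)(k+1))$ standard operations on matrices with $O(n)$ rows and columns.

#### 3.2.2 Fairness Guarantee

**Theorem 3.5.** *Under Assumption 3.4, Algorithm 1 satisfies*
$$\dim K\le4r\sum_{i=0}^tk^i,\qquad L(T)\le\dim K+\Delta^2/2 .$$
*The representation $T$ is $(q^t\Delta/2)$-fair for every $Z(S)$ that satisfies Assumption 3.1. In the conditional Gaussian model, $T_a^{Z(S)}$ and $T_{a'}^{Z(S)}$ are moreover within total variation distance $q^t\Delta/\sqrt{8\pi}$.*

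The total variation bound is inherited by every measurable predictor built on $T$, so downstream training needs no penalty. The Wasserstein guarantee is also stable under estimation, with no dependence on the number of adjustment sets.

**Proposition 3.6.** *Suppose that $(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma$ and $\|\Sigma^{-1/2}(\hat\mu_a-\mu_a)\|\le\eta<1$ for all $a$. Run Algorithm 1 on $(\hat\mu,\hat\Sigma)$, and let $\hat q,\hat\Delta$ be the corresponding constants. For every $Z(S)$ that satisfies Assumption 3.1, the output is $\varepsilon$-fair with*
$$\varepsilon=\frac{\hat q^{\,t}\hat\Delta}{2}+\frac{\eta(\Delta+2)}{\sqrt{1-\eta}}.$$

### 3.3 Optimality among All Representations

Fix $r\ge1$, $\kappa>1$ and $\Delta>0$. Let $\mathcal P_k$ consist of the conditional Gaussian models that are faithful to a DAG with an admissible partition and that have

- at most $r+1$ sensitive values and separation at most $\Delta$;
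- at most $k$ siblings, satisfying Assumption 3.4.

Cluster sizes are arbitrary. The *price of graph uncertainty* is
$$\mathrm{Price}_k(\varepsilon)=\sup_{P\in\mathcal P_k}\inf\{L(T):T\text{ is $\varepsilon$-fair for every parent set of $A$ in the cluster MEC}\}.$$

**Theorem 3.7.** *If $\varepsilon\ge\Delta/2$, then $\mathrm{Price}_k(\varepsilon)\le4r+\Delta^2/2$. If*
$$q^t\Delta/2\le\varepsilon<q^{t-1}\Delta/2$$
*for an integer $t\ge1$, then for all $k\ge2t$,*
$$\frac{(q^{t-1}\Delta/2-\varepsilon)^2}{3+e^{\Delta^2}}\left(2\left\lfloor\frac{k}{2t}\right\rfloor-1\right)^{t}\le\mathrm{Price}_k(\varepsilon)\le4r\sum_{i=0}^tk^i+\frac{\Delta^2}2 .$$
*In particular, $\mathrm{Price}_k(\varepsilon)=\Theta(k^t)$ as $k\to\infty$.*

The intervals cover every $\varepsilon>0$, including the points where the exponent jumps.

**Remark 3.8 (Where the price comes from).**

1. *Uncertainty causes the growth in $k$.* If the parent set $Z$ is known, then $Y-(I-P_Z)m_A$ is exactly fair and has loss at most $\Delta^2/2$.
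2. *Clustering removes the dependence on $n$.* For $t=1$, our construction uses singleton clusters and gives loss $\Omega(n)$ for every fixed $\varepsilon<\Delta/2$. Knowing an admissible partition into few clusters rules this out.
3. *Conditioning cannot be ignored.* Take $k=4t$, $\kappa=k^2$ and $\varepsilon=\Delta/8$. Then $q^{t-1}>1/2$. The lower bound, whose proof needs only $\varepsilon<q^{t-1}\Delta/2$, gives $\Omega(3^{k/4})$.

## 4 Numerical Illustration

We evaluate our formulas for binary $A$, $\kappa=2$, and $20$ siblings with $500$ variables each. Here $n=10{,}000$, and there can be $1{,}048{,}576$ adjustment sets. The entries are theoretical bounds, not experimental results.

| Representation | Unfairness | Directions erased |
|---|---|---|
| Algorithm 1, $t=1$ | $\le0.086\,\Delta$ | $\le84$ |
| Algorithm 1, $t=2$ | $\le0.015\,\Delta$ | $\le1{,}684$ |
| Exact linear erasure, generic parameters | $0$ | $10{,}000$ |
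| Dropping all siblings | $0$ | $10{,}000$ |

## 5 Related Work

**Fairness with Uncertain Graphs.** Russell et al. (2017) impose fairness across several given causal models. Zuo et al. (2022) retain only definite non-descendants, which discards every sibling variable. Zuo et al. (2024), Li et al. (2024) and Chikahara (2026) penalize unfairness over candidate orientations, following the enumeration approach of Maathuis et al. (2009). To our knowledge, no earlier work determines how the necessary loss grows with the uncertainty.

**Concept Erasure.** Whitening followed by projection is the form used by LEACE (Belrose et al., 2023), which equalizes observational group means by erasing at most $r$ directions. We identify what must be erased when the interventional distribution is itself uncertain.

**Low-Rank Approximation.** Bachmayr and Cohen (2017) bound the widths of solution sets of $k$-parameter elliptic problems by truncating power series. Degree $t$ gives rank at most $\binom{k+t}{t}$ and a geometrically small error, which anticipates the polynomial form of our upper bound. The exact thresholds $q^t\Delta/2$ and the matching lower bound for arbitrary representations are, to our knowledge, new.

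Several of our tools are classical. The matrix $H$ is a dilation in the style of Halmos (1950). The alternating subspaces resemble the field-equation recursion of Milton (2002) and enlarged Krylov spaces (Grigori et al., 2016). The factor $q$ is the conjugate-gradient rate, obtained here from the Kantorovich inequality. Our depth-zero estimate is the ellipsoid of restricted least-squares fits (Leamer and Chamberlain, 1976). The lower-bound construction was suggested by quantum walks with phase queries.

## 6 Conclusion

With bounded collinearity between clusters, approximate fairness for exponentially many adjustment cluster sets has a polynomial price. We determined its exponent at every tolerance and attained it with a single projection.

The lower bound concerns worst-case models and representations that serve many tasks; a single task can be cheaper. The constants multiplying $k^t$ do not match, and our representation uses $A$ at prediction time. Admissible features and nonlinear mechanisms downstream of $A$ remain open.

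## A Derivations

### A.1 Wasserstein Distance and MMD (Eq. (1))

The feature map of the kernel $\exp(-|y-y'|^2/(2\gamma^2))$ is $(1/\gamma)$-Lipschitz. Coupling $\nu$ and $\nu'$ therefore shows that the right side of (1) is at most the left side.

Conversely, let $\chi,\chi'$ be the characteristic functions of $h_\#\nu,h_\#\nu'$. Then
$$\gamma^2\mathrm{MMD}_\gamma^2=\gamma^2\,\mathbb E_{\omega\sim\mathcal N(0,1)}|\chi(\omega/\gamma)-\chi'(\omega/\gamma)|^2 .$$
By dominated convergence, this tends to $(\mathbb E_\nu h-\mathbb E_{\nu'}h)^2$ as $\gamma\to\infty$. Kantorovich–Rubinstein duality gives the reverse inequality.

### A.2 Interventional Shifts (Lemma 3.2)

Absorb $\mathbb EN$ into the vectors $c_a$. Within-group covariances and means give
$$\Sigma_{\cdot Z}=B\Sigma_{ZZ},\qquad \mu_a=B(\mu_a)_Z+c_a .$$
Put $b=\mu_a-\mu_{a'}$, and let $\beta\in\mathbb R^n$ be $\Sigma_{ZZ}^{-1}b_Z$ padded with zeros. Since $Q_a^Z$ is the law of $BX_Z+c_a+N$, it is the translate of $Q_{a'}^Z$ by
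$$c_a-c_{a'}=b-\Sigma\beta.\tag{2}$$
The normal equations give
$$P_Z(m_a-m_{a'})=\Sigma^{1/2}\beta.\tag{3}$$
Multiplying (2) by $\Sigma^{-1/2}$ proves the lemma. ∎

## B Proofs

### B.1 Theorem 3.3

Write $\rho=\min_U(r+s(U))2^{k-|U|}$.

#### B.1.1 Lemma

A *colored forest* is a set $\mathcal F\subseteq[r]\times2^{[k]}$ containing all *roots* $(a,\emptyset)$, together with a coloring of its other nodes. A node $(a,S)$ must receive a color $j\in S$ such that its *parent* $(a,S\setminus\{j\})$ lies in $\mathcal F$. Color $j$ may be used at most $s_j$ times.

**Lemma B.1.** *Some colored forest has at least $\rho$ nodes.*

*Proof.* Take a forest of maximum size. For distinct colors, draw $j\to i$ if some node $(a,S)$ of color $i$ has $j\in S$ and $(a,S\setminus\{j\})\in\mathcal F$. Such a node can be recolored from $i$ to $j$. Let $O$ consist of the colors with spare capacity and all colors reachable from them. Put $U=[k]\setminus O$.

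Recoloring along a simple path gives spare capacity to any chosen $j\in O$. We call this *freeing* $j$. It preserves the node set and does not recolor nodes whose color is in $U$.

*(i) If $(a,S)\in\mathcal F$ and $j\in O\setminus S$, then $(a,S\cup\{j\})\in\mathcal F$.* Otherwise we could free $j$ and add that node.

*(ii) Every node $(a,S)$ whose color is in $U$ has $S\subseteq U$.* Take a counterexample with $|S|$ minimal. Let $i\in U$ be its color, and choose $j\in S\cap O$.

Starting at $(a,S\setminus\{i\})$, follow parents until the first root or node with color in $U$. Only elements of $O$ are removed on the way. By minimality, the node reached is $(a,(S\setminus\{i\})\cap U)$. Hence $(a,S\setminus\{i,j\})\in\mathcal F$ by (i).

On the other hand, $(a,S\setminus\{j\})\notin\mathcal F$, since otherwise $j\to i$ would put $i$ in $O$. Now free $j$, add $(a,S\setminus\{j\})$ with color $i$, and recolor $(a,S)$ with $j$. This gives a larger forest, a contradiction.

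All colors in $U$ are fully used. By (ii), the roots and the nodes with these colors are $r+s(U)$ distinct nodes whose sets lie in $U$. By (i), each has $2^{|O|}$ extensions in $\mathcal F$, and all these extensions are distinct. ∎

#### B.1.2 Proof

*Upper bound.* Fix $U$, and let $\mathcal G_S$ be the range of $P_{Z(S)}$. For $m\in\mathcal M$, write $P_{Z(S)}m=g+g'$ with $g\in\mathcal G_{S\cap U}$ and $g'\in\mathcal G_{S\setminus U}$. Applying $P_{Z(S\setminus U)}$ gives $g'=P_{Z(S\setminus U)}(m-g)$. Consequently,
$$K^*\subseteq\mathcal G_U+\sum_{\emptyset\ne S'\subseteq[k]\setminus U}P_{Z(S')}(\mathcal M+\mathcal G_U).$$
The right side has dimension at most $s(U)+(2^{k-|U|}-1)(r+s(U))$, as required.

*Generic equality.* Label the sensitive values $0,\dots,r$ and put $b_a=\mu_a-\mu_0$. For $Z=Z(S)$, let $\beta_{a,S}$ be $\Sigma_{ZZ}^{-1}(b_a)_Z$ padded with zeros. By (3), $\dim K^*$ is the rank of the matrix with these columns. Its minors are rational functions of the parameters, so it suffices to find one point where the rank is at least $\rho-r$.

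Take the forest from Lemma B.1. Assign each non-root node its own variable in the cluster of its color. Let $\Omega$ be the symmetric adjacency matrix of the parent–child edges between these variables. Set $\Sigma=I-\theta\Omega$ for small $\theta>0$, and let $b_a$ be the indicator vector of the children of $(a,\emptyset)$. Then
$$(\beta_{a,S})_Z=\sum_{\ell\ge0}\theta^\ell(\Omega_{ZZ})^\ell(b_a)_Z .$$
All terms are nonnegative, and the colors on the path from a root to $(a',S')$ are exactly $S'$. The entry of $\beta_{a,S}$ at a non-root node $(a',S')$ is therefore positive if $a'=a$ and $S'\subseteq S$, and zero otherwise.

Order the non-root nodes by $|S|$. The square submatrix that they index is triangular with positive diagonal, and its size is at least $\rho-r$. ∎

### B.2 Theorem 3.5

#### B.2.1 Lemma

**Lemma B.2.** *For all $m\in\mathcal M$ and $S\subseteq[k]$, we have $\operatorname{dist}(P_{Z(S)}m,K)\le q^t\|m\|/2$.*

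*Proof.* **Step 1 (Dilation).** The matrices $G$ and $R$ commute, and $R^2=(1+\kappa)G-G^2-\kappa I$. Hence
$$H^2+\kappa I=(1+\kappa)H.\tag{4}$$
Thus $H\succ0$, and every $V_i$ is $H$-invariant. Also $V_{i-1}\subseteq W_i\subseteq V_i$, and $W_i$ is invariant under every $D_j$.

Write $\|x\|_H^2=\langle x,Hx\rangle$. Expanding gives
$$\|\tilde J(x,x')\|^2=\|(x,x')\|_H^2-\kappa\langle x',G^{-1}x'\rangle\le\|(x,x')\|_H^2 .\tag{5}$$

Put $c=(G^{-1}J^\top m,0)\in V_0$ and $D_S=\sum_{j\in S}D_j$. Since $\tilde Jc$ is the orthogonal projection of $m$ onto the range of $J$, we have $\|c\|_H=\|\tilde Jc\|\le\|m\|$.

The columns of $J$ in the clusters $S$ span the range of $P_{Z(S)}-P_{Z_0}$. By the normal equations, there is a vector $u$ with
$$P_{Z(S)}m=P_{Z_0}m+\tilde Ju,\qquad D_Su=u,\qquad D_SH(c-u)=0.\tag{6}$$

**Step 2 (Depth zero).** Let $\delta_i$ be the distance from $u$ to $V_i$ in the $H$-norm. By (6), $\langle u,H(c-u)\rangle=0$. Therefore
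$$\delta_0\le\|u-c/2\|_H=\|c\|_H/2\le\|m\|/2 .$$

**Step 3 (Contraction).** For $i\ge1$, decompose $u=x+y+z$ with
$$x\in V_{i-1},\qquad y\in V_i\ominus V_{i-1},\qquad z\in V_i^\perp .$$
These three spaces are mutually orthogonal and $H$-invariant. Thus $\delta_i^2=\|z\|_H^2$ and $\delta_{i-1}^2=\|y\|_H^2+\delta_i^2$.

Let $\Pi$ be the Euclidean projection onto $W_i^\perp$. It commutes with $D_S$, so (6) gives $\langle\Pi u,H(c-u)\rangle=0$. Here $\Pi u=\Pi y+z$ with $\Pi y\in V_i\ominus V_{i-1}$, while $H(c-x)\in V_{i-1}$. It follows that
$$\delta_i^2=-\langle\Pi y,Hy\rangle .$$
Since $I-2\Pi$ is an isometry,
$$\delta_{i-1}^2+\delta_i^2=\langle(I-2\Pi)y,Hy\rangle\le\|y\|\,\|Hy\|\le\frac{\kappa\|y\|^2+\|Hy\|^2}{2\sqrt\kappa}=\frac{1+\kappa}{2\sqrt\kappa}\,(\delta_{i-1}^2-\delta_i^2).$$
The last equality uses (4). Rearranging gives $\delta_i\le q\,\delta_{i-1}$, so $\delta_t\le q^t\|m\|/2$. Equations (5) and (6) transfer this bound to $K$. ∎

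#### B.2.2 Proof

*Dimension.* Put $W_0=\{0\}$. The invariance properties and $\sum_{j=0}^kD_j=I$ imply
$$W_i=V_{i-1}+\sum_{j=1}^kD_j(V_{i-1}\ominus W_{i-1}),\qquad V_i=W_i+H(W_i\ominus V_{i-1}).$$
Starting from $\dim V_0\le2r$, induction gives
$$\dim(V_i\ominus W_i)\le\dim(W_i\ominus V_{i-1})\le2rk^i .$$
Hence $\dim K\le3r+4r\sum_{i=1}^tk^i$.

*Loss.* The residual $Y-m_A$ has covariance $I$ and conditional mean zero given $A$. Therefore
$$L(T)=\mathbb E\|\Pi_K(Y-m_A)+m_A\|^2=\dim K+\mathbb E\|m_A\|^2 .$$
For an independent copy $A'$, the last term equals $\frac12\mathbb E\|m_A-m_{A'}\|^2\le\Delta^2/2$.

*Fairness.* Let $Z=Z(S)$ satisfy Assumption 3.1. By Lemma 3.2, $T_a^Z$ is the translate of $T_{a'}^Z$ by $-(I-\Pi_K)P_Z(m_a-m_{a'})$. Lemma B.2 bounds its length by $q^t\Delta/2$.

In the Gaussian model, $P_ZY$ is a function of $X_Z$, and $(I-P_Z)Y$ is independent of $X_Z$ given $A$. Under $Q_a^Z$, the vector $Y-m_a$ thus has law
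$$\sum_{a''}P(A=a'')\,\mathcal N\bigl(P_Z(m_{a''}-m_a),I\bigr).$$
Project onto $K^\perp$ and compare corresponding mixture components. Standard Gaussians whose means differ by $v$ have total variation distance at most $\|v\|/\sqrt{2\pi}$. Convexity finishes the proof. ∎

### B.3 Proposition 3.6

Use $b,\beta$ from Appendix A.2, and put $\hat b=\hat\mu_a-\hat\mu_{a'}$. By (2), the interventional laws of the output differ by the translation
$$(I-\Pi_{\hat K})\hat\Sigma^{-1/2}(b-\Sigma\beta-\hat b).$$
The vector $b-\Sigma\beta$ vanishes on $Z$, so $\hat P_Z\hat\Sigma^{-1/2}(b-\Sigma\beta)=0$. Also $(I-\hat P_Z)\hat\Sigma^{1/2}\beta=0$. Hence
$$\hat\Sigma^{-1/2}(b-\Sigma\beta-\hat b)=-\hat P_Z\hat\Sigma^{-1/2}\hat b+(I-\hat P_Z)\hat\Sigma^{-1/2}\bigl[(b-\hat b)+(\hat\Sigma-\Sigma)\beta\bigr].$$
After applying $I-\Pi_{\hat K}$, the first term has norm at most $\hat q^{\,t}\hat\Delta/2$ by Lemma B.2. Since $\|\Sigma^{1/2}\beta\|\le\Delta$, the second has norm at most $(2\eta+\eta\Delta)/\sqrt{1-\eta}$. ∎

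### B.4 Theorem 3.7

#### B.4.1 Lemmas

Throughout this subsection, $A$ is a uniform bit and $X\mid A=a\sim\mathcal N(a\Sigma^{1/2}m,\Sigma)$, so that $m_1-m_0=m$.

**Lemma B.3 (Fairness forces error).** *Let $\|m\|\le\Delta$, and let $T$ have finite loss and be $\varepsilon$-fair for $Z$. For every unit vector $\varphi$,*
$$\mathbb E\langle\varphi,T-Y\rangle^2\ge\frac{\bigl(|\langle\varphi,(I-P_Z)m\rangle|-\varepsilon\bigr)_+^2}{3+e^{\Delta^2}} .$$

*Proof.* Let $p_a$ be the density of $X_Z$ given $A=a$, and put $\pi_a=p_a/(p_0+p_1)$. Define
$$w=\frac{\mathbf 1\{A=1\}}{\pi_1(X_Z)}-\frac{\mathbf 1\{A=0\}}{\pi_0(X_Z)} .$$
Gaussian integration gives $\int p_0^2/p_1=\int p_1^2/p_0=e^{\|P_Zm\|^2}$. Thus
$$\mathbb Ew^2=2+\mathbb E[p_0/p_1+p_1/p_0]=3+e^{\|P_Zm\|^2}\le3+e^{\Delta^2}.$$
By inverse probability weighting, $\mathbb E[wT]$ is the difference between the means of $T_1^Z$ and $T_0^Z$. Its norm is therefore at most $\varepsilon$. Lemma 3.2 gives $\mathbb E[wY]=(I-P_Z)m$. Apply Cauchy–Schwarz to $\mathbb E[w\langle\varphi,T-Y\rangle]$. ∎

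**Lemma B.4 (Spreading the shifts).** *Let $t\ge1$, let $g\ge2$ be even, and let $k\ge gt$ and $0<p<1$. There are $k$ clusters, a unit vector $e$, and a matrix $\Sigma$ with spectrum in $[\frac{1-p}{1+p},\frac{1+p}{1-p}]$ with the following property. For some finitely supported random pair $(Z,\varphi)$, where $Z$ is a union of clusters and $\varphi$ is a unit vector,*
$$|\langle\varphi,(I-P_Z)e\rangle|=p^{t-1}/2\ \text{ always},\qquad \mathbb E[\varphi\varphi^\top]\preceq(g-1)^{-t}I .$$

*Proof.* **Step 1 (Clusters).** Let $e_1,\dots,e_g$ be the standard basis of $\mathbb R^g$. Put $e=g^{-1/2}\sum_je_j$ and $F=e^\perp$. The feature space is the orthogonal sum of the levels
$$L_i=F^{\otimes(i-1)}\otimes\mathbb R^g=(F^{\otimes(i-1)}\otimes e)\oplus F^{\otimes i},\qquad i=1,\dots,t,$$
and of $k-gt$ additional singleton clusters. Cluster $(i,j)$ is $F^{\otimes(i-1)}\otimes e_j$, with orthonormal coordinates. We view $e$ as an element of $L_1$.

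**Step 2 (Covariance).** For $1\le i<t$, pair each $\psi\in F^{\otimes i}\subset L_i$ with $\psi\otimes e\in L_{i+1}$. On these pairs, define
$$\Sigma^{\pm1/2}=\frac1{\sqrt{1-p^2}}\begin{pmatrix}1&\mp p\\ \mp p&1\end{pmatrix}.$$
Let $\Sigma$ be the identity on the remaining space, which consists of $\mathbb Re\subset L_1$, $F^{\otimes t}\subset L_t$ and the additional clusters. Its spectrum is as claimed.

**Step 3 (Adjustment sets).** Draw $\sigma_1,\dots,\sigma_t$ independently and uniformly from the vectors in $\{\pm1\}^g$ with sum zero. Let $Z$ be the union of the clusters $(i,j)$ with $\sigma_{ij}=1$. Put
$$f_i=\sigma_i/\sqrt g\in F,\qquad \varphi_0=1,\qquad \varphi_i=f_1\otimes\dots\otimes f_i,$$
and define
$$u=\frac12\sum_{i=1}^tp^{i-1}\varphi_{i-1}\otimes(e+f_i),\qquad v=\frac12\sum_{i=1}^tp^{i-1}\varphi_{i-1}\otimes(e-f_i).$$
Then $u$ is supported on $Z$, and $v$ vanishes on $Z$. We claim that
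$$e=\Sigma^{1/2}u+\Sigma^{-1/2}v.\tag{7}$$
We check each component.

- On $\mathbb Re\subset L_1$, both terms contribute $e/2$.
- On the pair $(\varphi_i,\varphi_i\otimes e)$ with $1\le i<t$, the coordinates of $u$ and $v$ are $\frac12p^{i-1}(1,p)$ and $\frac12p^{i-1}(-1,p)$. Their images are $\pm\frac12p^{i-1}(\sqrt{1-p^2},0)$, which cancel.
- On $F^{\otimes t}$, the contributions are $\pm\frac12p^{t-1}\varphi_t$, which also cancel.

All other components vanish, which proves (7).

The first term of (7) lies in the range of $P_Z$, and the second is orthogonal to that range. Hence $P_Ze=\Sigma^{1/2}u$. For $\varphi=\varphi_t$, we obtain $\langle\varphi,P_Ze\rangle=p^{t-1}/2$ and $\langle\varphi,e\rangle=0$.

Finally, distinct entries of $\sigma_i$ have covariance $-1/(g-1)$, so $\mathbb E[f_if_i^\top]=\Pi_F/(g-1)$. Independence gives $\mathbb E[\varphi\varphi^\top]=(g-1)^{-t}\Pi_{F^{\otimes t}}$. ∎

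**Lemma B.5 (Generic models allow every parent set).** *For a dense set of $(m,\Sigma)$, the model is faithful to a DAG for which the partition is admissible, and every union of clusters of $X$ is a parent set of $A$ in the cluster MEC.*

*Proof.* Put $b=\Sigma^{1/2}m$. For a nonempty set $E$ of variables, each entry of $\Sigma_{EE}^{-1}$ and of $\beta^E=\Sigma_{EE}^{-1}b_E$ is a nonzero rational function of $(b,\Sigma)$. Choose parameters at which none of these entries vanishes. Such parameters are dense. For distinct $i,j\in E$, the following dependences then hold.

- The log-odds of $A$ given $X_E$ has slope $\beta^E$. Thus $A$ and $X_i$ are dependent given $X_{E\setminus\{i\}}$, including when $E=\{i\}$.
- Since $(\Sigma_{EE}^{-1})_{ij}\neq0$, the variables $X_i,X_j$ are dependent given $A$ and $X_{E\setminus\{i,j\}}$.
- Up to a constant, the log-density of $X_E$ is $-\frac12x^\top\Sigma_{EE}^{-1}x+\log(1+\exp(\langle\beta^E,x\rangle+c))$ for some $c$. Its mixed derivative in $x_i,x_j$ tends to $-(\Sigma_{EE}^{-1})_{ij}\ne0$ as $\langle\beta^E,x\rangle\to\infty$. Thus $X_i,X_j$ are also dependent given $X_{E\setminus\{i,j\}}$ alone.

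The model therefore has no nontrivial conditional independence, so it is Markov and faithful to every complete DAG. Given a union of clusters $Z$, order the clusters with $Z$ first, then $A$, then the rest. A complete variable-level DAG following this order makes the partition admissible and gives $A$ the parent set $Z$. All these cluster DAGs have the same, empty, set of independences. ∎

#### B.4.2 Proof

Both upper bounds follow from Theorem 3.5, applied at depth $0$ or $t$.

For the lower bound, put $g=2\lfloor k/(2t)\rfloor$, and take $0<p<q$ and $0<\Delta'<\Delta$. Use Lemma B.4 with $m=\Delta'e$. Since $(1+q)/(1-q)=\sqrt\kappa$, the spectrum of $\Sigma$ lies strictly inside $[\kappa^{-1/2},\kappa^{1/2}]$.

Fix $\eta>0$, and perturb $(m,\Sigma)$ to parameters given by Lemma B.5, keeping the random pair $(Z,\varphi)$ unchanged. For a sufficiently small perturbation, the model belongs to $\mathcal P_k$, with $Z_0=\emptyset$ and $\Lambda=\kappa^{-1/2}I$. By continuity, we may also require
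$$|\langle\varphi,(I-P_Z)m\rangle|\ge p^{t-1}\Delta'/2-\eta$$
for each of the finitely many pairs.

Every such $Z$ is a parent set in the cluster MEC. Any feasible $T$ with finite loss therefore satisfies, by Lemmas B.3 and B.4,
$$L(T)\ge(g-1)^t\,\mathbb E_{(Z,\varphi)}\mathbb E\langle\varphi,T-Y\rangle^2\ge(g-1)^t\,\frac{(p^{t-1}\Delta'/2-\eta-\varepsilon)_+^2}{3+e^{\Delta^2}} .$$
Letting $\eta\downarrow0$, $p\uparrow q$ and $\Delta'\uparrow\Delta$ proves the theorem. ∎
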